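# Whom to match? Doubly robust inference with thinned double score matching in clustered surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted double score matching (WDSM) estimates population treatment effects by matching on propensity and prognostic scores and averaging the matched outcomes with their survey weights. Zeng et al. proved that WDSM is asymptotically normal when either score model is correct. Their theorem also assumes independent observations, a residual-centering condition, and a condition on the bias-correction remainder. We show that the centering condition cannot be dropped. Even with a correct propensity score model, WDSM can be inconsistent for every fixed number of matches, and no other function of the matches' weights and ranks repairs it. We therefore retain each potential match with probability proportional to its weight, match among those retained, and average over the retention. The resulting estimator is deterministic. It is root-$n$ consistent and asymptotically normal when either score model is correct, without any of the three conditions. The result holds for any fixed number of matches and for scores fitted on the same sample, and it allows stratified multistage designs with bounded clusters. A companion statement for general matching rules contains the theorem of Zeng et al.

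## 1 Introduction

National surveys are a common source of evidence on exposures that cannot be randomized. An analyst who uses one must adjust for confounding, for unequal selection probabilities, and for dependence within sampled clusters. Confounding is often handled by matching on the propensity score [1] or the prognostic score [2]. Leacy and Stuart [3] studied matching on both, and Antonelli et al. [4] and Yang and Zhang [5] showed that this protects against misspecification of one of the two models under simple random sampling.

The large-sample theory of matching goes back to Abadie and Imbens [6–8]. Chen and Han [9] identified the limiting variance for a fixed number $M$ of matches, and Lin et al. [10] obtained efficiency for diverging $M$. Viel et al. [11], Viel [12] and Jin [13] gave smoothness conditions under which low-dimensional covariate matching needs no bias correction. These results concern independent, unweighted data. Cui et al. [14] treated unweighted covariate matching in clustered data, and Yang and Kim [15] treated predictive mean matching in surveys under a correct outcome model.

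The closest work is that of Zeng et al. [16], who introduced WDSM. Their Theorem 1 gives asymptotic normality with known or estimated scores if either score model is correct. Three of its hypotheses limit this conclusion.

1. Residuals must have mean zero given the scores *and the survey weight* (their Assumption A1). A correct propensity model does not imply this. For a kernel-stabilized variant that avoids the condition, they prove consistency only (their Web Appendix A.9).
2. The bias correction must track the matching discrepancy to order $o_p(n^{-1/2})$. For series regressions this forces a drift vector to vanish (their Proposition A16). A correct prognostic model does not imply this.
3. Observations must be independent. Multistage sampling is left as an open problem.

We address all three. First, we derive the probability limit of a general class of matching rules and prove that no weighting of the $M$ nearest neighbors by their survey weights and ranks is doubly robust. Second, we propose thinned double score matching (TDSM) and prove a doubly robust central limit theorem for it, with no centering or remainder condition. Third, we establish this theorem, and its counterpart for WDSM, under clustered sampling and without convex supports or densities bounded below.

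Several ingredients are borrowed. Subsampling to undo unequal weights and then averaging is the idea of inverse sampling [17] and of cost-proportionate rejection sampling [18]. Weight-proportional donor selection is used in the hot deck [19], and averaging nearest-neighbor rules over subsamples is bagging [20]. The proofs use Stone's cones [21], the add-one-cost method of Penrose and Yukich [22], and second differences in the manner of Chatterjee [23]. The translation invariance of the local Poisson limit and the counting of near ties are adapted from [16].

Section 2 gives the setting, and Section 3 the estimator and main results. Section 4 treats the effect on the treated, Section 5 works out an exact example, and Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 2 Notation and Assumptions

### 2.1 Setup and estimands

Let $P_\Omega$ be the population law of covariates $X$, a binary treatment $Z$, and potential outcomes $Y(0),Y(1)$, with $Y=Y(Z)$. Write $e(X)=P_\Omega(Z=1\mid X)$ and $\mu_z(X)=E_\Omega\{Y(z)\mid X\}$. Throughout, $\{Y(0),Y(1)\}\perp Z\mid X$, and $e(X)$ is bounded away from 0 and 1. The estimands are
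$$\tau_{\rm PATE}=E_\Omega\{Y(1)-Y(0)\},\qquad \tau_{\rm PATT}=E_\Omega\{Y(1)-Y(0)\mid Z=1\}.$$

### 2.2 Survey designs and survey weights

Each sampled unit supplies a record $O=(X,Z,Y,W)$, where $W$ is its survey weight. The sample consists of $n$ blocks $\mathcal C_1,\dots,\mathcal C_n$ of records. Define the mean measure $\mathsf Pf=E\sum_{O\in\mathcal C_1}f(O)$ and put $\bar w=\mathsf PW$.

**Assumption 1 (Design).** The blocks are independent and identically distributed, with sizes between 1 and a constant $\bar s$. The weights lie in $[w_-,w_+]\subset(0,\infty)$, and $\mathsf P|Y|^{2+\delta}<\infty$ for some $\delta>0$. For every bounded measurable $f$,
$$\mathsf P\{Wf(X,Z,Y)\}=\bar w\,E_\Omega f(X,Z,Y).\tag{1}$$

The retrospective and prospective designs of [16] have $\bar s=1$. Suppose instead that primary sampling units are drawn independently from finitely many strata in fixed proportions. A block then holds a fixed number of primary units from each stratum, together with the individuals subsampled from them. Identity (1) also allows selection to depend on outcomes or on design variables outside $X$.

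### 2.3 Double scores and reduced means

The double score for arm $z$ is
$$D_z(X;\theta)=\big(s_{z1}\,e(X;\alpha),\ s_{z2}\,\Psi_z(X;\beta_z)\big).$$
Here $\theta$ collects the coefficients of the working propensity and prognostic models and the positive standardizing factors $s_{zk}$. Centering constants cancel from distances and are omitted. Let $\hat\theta$ have limit $\theta^*$. A star denotes evaluation at $\theta^*$, and a dot denotes the $\theta$-derivative there.

**Assumption 2 (Scores).** On a ball $\Theta$ around $\theta^*$, for $z=0,1$:

(a) $D_z(x;\theta)$ and its first two $\theta$-derivatives are bounded.

(b) Given the size of a block and the scores $D_z(\cdot\,;\theta)$ of its other members, each member's score has a Lebesgue density, bounded uniformly in $\theta$.

(c) $\sqrt n(\hat\theta-\theta^*)=n^{-1/2}\sum_g\psi(\mathcal C_g)+o_p(1)$, where $E\psi=0$ and $E|\psi|^2<\infty$.

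Known scores are the case $\Theta=\{\theta^*\}$, with $\psi$ and all $\theta$-derivatives equal to zero. Define
$$m_z(d)=E_\Omega(Y\mid Z=z,D_z^*=d),\qquad \rho_z(d)=P_\Omega(Z=z\mid D_z^*=d).$$
When no argument is shown, these functions are evaluated at $D_z^*$. Put $\varepsilon=Y-m_Z$ and $\tau^*=E_\Omega(m_1-m_0)$.

If the propensity model is correct ($e^*=e$), then $Z\perp Y(z)\mid D_z^*$. If the prognostic models are correct ($\Psi_z^*=\mu_z$ for both $z$), then $m_z=\mu_z$. In either case $\tau^*=\tau_{\rm PATE}$ [4, 5].

**Assumption 3 (Reduced means).** For $z=0,1$:

(a) $m_z$ is Lipschitz.

(b) $\|E_\Omega\{\varepsilon\mid Z=z,D_z(X;\theta)\}\|_2\le C|\theta-\theta^*|$ for $\theta\in\Theta$, with the $L^2$ norm taken within arm $z$.

(c) Either $(e^*,\Psi_0^*,\Psi_1^*)$ has a density on $\mathbb R^3$, or $\varepsilon$ has conditional mean zero under $\mathsf P$ given $Z$, $W$ and $\{D_0(X;\theta),D_1(X;\theta):\theta\in\Theta\}$.

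Part (b) holds at $\theta^*$ by the definition of $m_z$, so it is only a smoothness condition. Lemma A9 derives it from finite Fisher information. Under the designs of [16], correct prognostic models imply all of Assumption 3.

## 3 Thinned Double Score Matching for Survey Observational Studies

### 3.1 Constructing the estimator

A *matching rule* consists of an integer $M\ge1$, a continuous retention probability $p:[w_-,w_+]\to(0,1]$, and a continuous probability vector $\lambda=(\lambda_1,\dots,\lambda_M)$ that depends on $M$ survey weights.

To impute $Y(z)$, call the units with $Z\ne z$ *recipients*. Retain each arm-$z$ unit independently with probability $p(W)$, and call the retained units *donors*. Let $j_1(i),\dots,j_M(i)$ be the donors nearest to recipient $i$ in $D_z(\cdot\,;\theta)$, in order, with ties broken by index. Set
$$T_z(f;\theta)=\sum_{i:Z_i\ne z}W_i\sum_{k=1}^M\lambda_k(W_{j_1(i)},\dots,W_{j_M(i)})\,f(O_{j_k(i)}),$$
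$$B_z(f;\theta)=T_z(f;\theta)-\sum_{i:Z_i\ne z}W_if(O_i).$$
We put $T_z=0$ on the exponentially rare event that fewer than $M$ donors exist. A bar over a statistic denotes its conditional expectation given the records. The estimator is
$$\hat\tau=\frac1{\sum_iW_i}\sum_{z=0}^1(2z-1)\Big\{\sum_{i:Z_i=z}W_iY_i+\bar T_z(Y;\hat\theta)-\hat B_z\Big\},\qquad \hat B_z=\bar B_z\big(\hat m_z\circ D_z(\cdot\,;\hat\theta);\hat\theta\big).\tag{2}$$

The bias-correction regression $\hat m_z$ may be any fit that converges in probability to a fixed function $m_z^\dagger$, in the $C^1$ norm on a disc containing all scores. The limit need not be $m_z$. The quadratic regression used in [16] is allowed, and so is $\hat m_z=0$.

Two rules are of main interest:

- **WDSM** has $p\equiv1$ and $\lambda_k=W_k/(W_1+\dots+W_M)$.
- **TDSM** has $p(w)=w/L$ for a constant $L\ge w_+$, and $\lambda_k=1/M$.

TDSM needs no simulation. Order the arm-$z$ units by distance from a recipient, and let $p_k$ be the retention probability of the $k$th. Apart from the rare event above, its imputation coefficient is $p_k/M$ times the probability that fewer than $M$ of the first $k-1$ units are retained. For $M=1$ this is
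$$p_k\prod_{l<k}(1-p_l).$$
If every weight equals $L$, TDSM is ordinary double score matching.

### 3.2 Bias of within-match weighting

Let $Q_{z,d}$ be the conditional law of a record under $\mathsf P$ given $D_z^*=d$. A donor at $d$ has law $Q^\circ_{z,d}\propto p(W)\mathbf 1(Z=z)\,Q_{z,d}$. For independent $O_1,\dots,O_M\sim Q^\circ_{z,d}$, define
$$r_z(d)=E\sum_{k=1}^M\lambda_k(W_1,\dots,W_M)\,\varepsilon(O_k).$$

**Theorem 1 (Probability limit).** Under Assumptions 1 and 2, every matching rule satisfies
$$\hat\tau\to_p\tau^*+E_\Omega\{(1-Z)\,r_1(D_1^*)-Z\,r_0(D_0^*)\}.$$
For TDSM, $r_0=r_1=0$.

For WDSM, $r_z$ is the bias of a ratio estimator based on $M$ observations, and it does not shrink with $n$. Changing $\lambda$ does not remove it.

**Theorem 2 (Within-match weighting is not doubly robust).** There is a family of populations indexed by $x\in(0,1)$, all sampled by one independent prospective design, for which Assumptions 1–3 hold and the logistic propensity model is correct, with the following properties.

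(i) WDSM is inconsistent for $\tau_{\rm PATE}$ for every $x$ and every $M$.

(ii) Any rule with $p\equiv1$ is consistent for at most $M+1$ values of $x$.

The construction and proof are in Section 5.

### 3.3 Asymptotic results

For a record $O$ with $D_z^*=d$, define the limiting mean reuse coefficient
$$\kappa_z(O)=\frac{\mathbf 1(Z=z)\,p(W)\,Q_{z,d}\{W\mathbf 1(Z\ne z)\}}{Q_{z,d}\{p(W)\mathbf 1(Z=z)\}}\sum_{k=1}^ME\,\lambda_k(W_1,\dots,W_{k-1},W,W_{k+1},\dots,W_M),\tag{3}$$
where the $W_l$ are drawn independently from $Q^\circ_{z,d}$. For TDSM, (1) gives $W+\kappa_Z=W/\rho_Z$. Let
$$\zeta(\mathcal C)=\frac1{\bar w}\sum_{O\in\mathcal C}\big\{W(m_1-m_0-\tau^*)+(2Z-1)(W+\kappa_Z)\varepsilon\big\}.$$
The next theorem also involves a vector $b$, defined in (A7), and matching variances $v_0,v_1\ge0$, defined in (A6).

**Theorem 3 (Asymptotic normality).** Suppose that Assumptions 1, 2, 3(a) and 3(c) hold, and fix $M\ge1$.

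**(i) TDSM.** Under Assumption 3(b),
$$\sqrt n(\hat\tau-\tau^*)\Rightarrow N(0,V),\qquad V=\operatorname{Var}\{\zeta(\mathcal C_1)+b^\top\psi(\mathcal C_1)\}+\frac{v_0+v_1}{\bar w^2}.\tag{4}$$
If either the propensity model or both prognostic models are correct, then $\tau^*=\tau_{\rm PATE}$ and
$$b=\sum_{z=0}^1(2z-1)E_\Omega\Big[\Big\{1-\frac{\mathbf 1(Z=z)}{\rho_z}\Big\}\dot\Psi_z\Big]-E_\Omega\Big(\frac{\varepsilon\,\dot e}{\rho_Z^2}\Big).\tag{5}$$
Moreover, $v_0+v_1\le C/M$, with $C$ independent of $M$.

**(ii) General rules, including WDSM.** The limit (4) holds for any matching rule if Assumption 3(b) is replaced by
$$\|\mathsf P\{\varepsilon\mid Z=z,D_z(X;\theta),W\}\|_2\le C|\theta-\theta^*|,\qquad\theta\in\Theta,\ z=0,1.\tag{6}$$

At $\theta^*$, condition (6) says that residuals are centered given the weight. Part (i) dispenses with this, and Theorem 2 shows that WDSM cannot.

The constants $v_z$ depend on the design only through $\mathsf P$. Clustering and score estimation therefore affect only the first term of $V$, and the bias correction affects neither term. When both models are correct, $b=0$ for TDSM, and $\zeta$ is the influence function of the survey-weighted augmented inverse probability estimator. TDSM then attains that estimator's variance up to $O(1/M)$.

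Part (ii) contains Theorem 1 of [16]. With known scores, their Assumption A1 implies (6) and the second alternative of Assumption 3(c). With estimated scores, their conditions include a bounded density for the perturbed scores and a density for the three-dimensional score. Their signed-density conditions give (6) in the supremum norm (their Web Appendix A.3). If their remainder condition is assumed in place of $C^1$ convergence of $\hat m_z$, our proof gives (4) with the terms $\ell_z$ deleted from (A7).

### 3.4 Confidence intervals

Suppose that $V>0$. Recompute the scores and the estimator on subsets of $k$ blocks, where $k\to\infty$ and $k/n\to0$. For independent, identically distributed data and a continuous limit law, the empirical distribution of $\sqrt k(\hat\tau_k-\hat\tau)$ over the subsets converges uniformly in probability to that law [24, Theorem 2.1]. By Theorem 3(i), the resulting TDSM intervals have asymptotically nominal coverage when either score model is correct. The analyst need not know which one.

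## 4 Extension to the population average treatment effect on the treated

Only control outcomes are now imputed. Define
$$\hat\tau_T=\frac{\sum_{i:Z_i=1}W_iY_i-\bar T_0(Y;\hat\theta)+\hat B_0}{\sum_{i:Z_i=1}W_i},\qquad \tau_T^*=E_\Omega(Y-m_0\mid Z=1).$$
The limit $\tau_T^*$ equals $\tau_{\rm PATT}$ if either the propensity model or the control prognostic model is correct.

**Corollary 1.** Assume the conditions of either part of Theorem 3 for $z=0$ only, omitting Assumption 3(c). Then $\sqrt n(\hat\tau_T-\tau_T^*)\Rightarrow N(0,V_T)$, where
$$\{\mathsf P(WZ)\}^2\,V_T=\operatorname{Var}\Big[\sum_{O\in\mathcal C_1}\{WZ(Y-m_0-\tau_T^*)-\kappa_0\varepsilon\}-\{\ell_0(m_0)+c_0\}^\top\psi\Big]+v_0,$$
and $\ell_0,c_0$ are given in Lemma A7.

## 5 An Exact Example

This section proves Theorem 2. Let $X_1,X_2,X_3$ have density $\cos^2(\pi t/2)$ on $[-1,1]$. Let $X_4$ be a fair sign, and let $U$ be a sign with $P_\Omega(U=1)=x/(2-x)$. These five variables are independent. The covariates are $X_1,\dots,X_4$ and $X_5=UX_4$, so $U=X_4X_5$ is an interaction. With independent standard normal noise $\eta$, set
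$$e(X)=\operatorname{expit}(X_1),\qquad Y(1)=X_2+U+\eta,\qquad Y(0)=X_3+\eta.$$

Select units independently, with probability $1/2$ if $U=1$ and $1/4$ otherwise. The weights are then 2 and 4, and a sampled unit has $U=1$ with probability $x$. The target is
$$\tau_{\rm PATE}=\phi(x),\qquad\phi(x)=\frac{3x-2}{2-x}.$$

Fit main-effects logistic and linear models as in [16]. The propensity model is correct. In the sample, $U$ is uncorrelated with every covariate, so $\Psi_1^*=X_2+2x-1$ and $\Psi_0^*=X_3$. Hence $m_1=X_2+\phi(x)$ and $m_0=X_3$. Assumptions 1, 2, 3(a) and the first alternative of 3(c) are immediate, and 3(b) follows from Lemma A9.

For a rule with $p\equiv1$ we have $r_0=0$. Since $P_\Omega(Z=0)=1/2$, Theorem 1 gives the asymptotic bias
$$\frac12\Big\{E_x\sum_{k=1}^M\lambda_kU_k-\phi(x)\Big\},$$
where the $U_k$ are independent signs equal to 1 with probability $x$.

For WDSM, $\sum_k\lambda_kU_k=\phi(N/M)$ with $N\sim\operatorname{Bin}(M,x)$. Because $\phi$ is strictly convex, the bias is strictly positive. This proves (i).

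For general $\lambda$, the expectation is a polynomial in $x$ of degree at most $M$. Multiplying the expression in braces by $2-x$ gives a polynomial of degree at most $M+1$ whose value at $x=2$ is $-4$. It therefore has at most $M+1$ zeros. This proves (ii). ∎

At $x=2/3$ the true effect is zero, and the probability limits are as follows.

| | $M=1$ | $M=3$ | $M=5$ | large $M$ |
|---|---|---|---|---|
| WDSM | 0.167 | 0.063 | 0.038 | $\sim3/(16M)$ |
| TDSM | 0 | 0 | 0 | 0 |

The limits are the same if $X_1,X_2,X_3$ are uniform on $[-1,1]$. That version also meets the support and density conditions of [16].

## 6 Discussion

With a fixed number of matches, double robustness depends on where the survey weights enter. Weighting after matching asks $M$ observations to estimate a ratio. Thinning before matching makes each donor a draw from the population law at its score. Theorem 2 does not contradict [16], whose theorem assumes centering. It shows that this assumption is a substantive restriction when only the propensity model is correct.

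Our results have limits. Blocks have bounded size, and the scores are bounded and continuously distributed. Designs with a few very large primary units, and purely discrete covariates, are not covered. A single extreme weight forces a large $L$, which spreads the imputation over more distant donors. We have not examined finite-sample performance, and we make no claim about the fixed-match bootstrap of [16] for TDSM.

## Appendix A. Technical details

Fix $z$ unless both directions appear. We regard the retention indicators as part of the blocks. Write $\theta_h=\theta^*+h/\sqrt n$, $T(f;h)=T_z(f;\theta_h)$, $\hat h=\sqrt n(\hat\theta-\theta^*)$, and $k_n=\lceil\log^2n\rceil$. Constants $c,C$ do not depend on $n$ or $\theta$. An event is *negligible* if its probability is $O(n^{-r})$ for every $r$. At nonrandom $\theta$, distance ties have probability zero.

For a function $F$ of independent variables, let $\partial_gF$ be $F$ minus its value after the $g$th variable is replaced by an independent copy. We use three published results.

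- The moment Efron–Stein inequality [25, Theorem 2, combined with Jensen's inequality] states that, for $q\ge2$,
$$\|F-EF\|_q\le C_q\Big\|\Big\{\sum_g(\partial_gF)^2\Big\}^{1/2}\Big\|_q.\tag{A1}$$
- For nonnegative $H_g$, a filtration $(\mathcal G_g)$ and $q\ge1$, we have [26]
$$\Big\|\sum_gE(H_g\mid\mathcal G_g)\Big\|_q\le C_q\Big\|\sum_gH_g\Big\|_q.\tag{A2}$$
- The sum of a martingale difference array converges to $N(0,\sigma^2)$ if the largest difference tends to zero in $L^2$ and the sum of squares tends in probability to the constant $\sigma^2$ [27, Theorem 3.2].

### A.1 Matching distances, reuse counts and near ties

Fix $\theta$, write $D_i=D_z(X_i;\theta)$, and let $\nu$ be the image of $\mathsf P$ under this score. Positivity and Assumption 1 give, for Borel sets $S$,
$$c\,\nu(S)\le P(\text{a block has a donor in }S)\le P(\text{a block has a unit in }S)\le\nu(S).\tag{A3}$$
Let $J=M+\bar s+1$. By (A3), the probability that $n-1$ blocks put fewer than $J$ donors in $S$ is at most $Ce^{-cn\nu(S)}$.

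A recipient's *list* consists of its $J$ nearest donors in order, or all donors if there are fewer. After any one block is deleted, its matches remain among the first $J-1$ entries. Let $N_j$ count the lists that contain $j$. Let $R_i$ be the distance from $i$ to the $J$th nearest donor outside its own block, capped at the diameter of a fixed disc containing all scores. Call a recipient *$\eta$-fragile* if two distances on its list differ by at most $\eta/\sqrt n$.

**Lemma A1.** Uniformly in $\theta$, for $t\ge1$ and $\eta\le1$:

(a) $E\sum_{i\in\mathcal C_1}\mathbf 1(\sqrt nR_i>t)\le C/t^2$.

(b) $P(N_j>t\mid\text{the block of }j)\le Ce^{-ct}$.

(c) The expected number of $\eta$-fragile recipients is at most $Cn\eta^{2/5}$.

*Proof.* (a) We may assume that $t/\sqrt n$ is below the cap. Cover the scores by at most $Cn/t^2$ squares of diameter $t/\sqrt n$. A square $S$ contributes at most $C\nu(S)e^{-cn\nu(S)}\le C/n$.

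(b) Split the plane into six half-open cones of angle $\pi/3$ with apex $D_j$. If $y,y'$ lie in the same cone and $0<|y'-D_j|\le|y-D_j|$, then $|y-y'|<|y-D_j|$. In each cone, take the initial sector of $\nu$-mass $t/n$, or the whole cone if its mass is smaller. If the sector holds $J$ donors, no recipient beyond it in that cone lists $j$. By (A3) and binomial tail bounds, except with probability $Ce^{-ct}$, each sector holds at most $Ct$ units and each proper sector holds $J$ donors.

(c) A fragile recipient $i$ with $\sqrt nR_i\le t$ belongs to a triple $(i,j,l)$ in which $D_j$ lies in a disc of area $Ct^2/n$ and $D_l$ lies in an annulus of area $Ct\eta/n$. By Assumption 2(b), the expected number of such triples is at most $Cnt^3\eta$. Add the bound $Cn/t^2$ from (a), and take $t=\eta^{-1/5}$. ∎

### A.2 Block differences

Let $\Delta_g(h)$ be $T(f;h)$ minus its value after block $g$ is deleted. Then $\partial_gT$ is the difference of two variables with the law of $\Delta_g$.

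**Lemma A2.** (a) For $2\le q<q'$, $\|\Delta_g(h)\|_q\le C(\mathsf P|f|^{q'})^{1/q'}$.

(b) For some $\gamma>0$, $\|\Delta_g(h)-\Delta_g(h')\|_2\le C(\mathsf P|f|^{2+\delta})^{1/(2+\delta)}|h-h'|^\gamma$.

*Proof.* Say that a recipient is *linked* to $g$ if it, or a member of its list, belongs to block $g$. Only linked recipients contribute to $\Delta_g$. Their number has bounded moments of all orders, by Lemma A1(b).

Let $\Phi_g$ be the largest $|f|$ on the lists of these recipients. Each recipient is linked to at most $J+1$ blocks, so
$$\sum_g\Phi_g^{q'}\le(J+1)\sum_jN_j|f(O_j)|^{q'}.$$
Lemma A1(b) and exchangeability give $E\Phi_g^{q'}\le C\,\mathsf P|f|^{q'}$. Hölder's inequality now gives (a).

The scores at $h$ and $h'$ differ by at most $C|h-h'|/\sqrt n$. A recipient that is not $4C|h-h'|$-fragile at $h$ therefore keeps the first $J-1$ entries of its list. Thus $\Delta_g(h)\ne\Delta_g(h')$ requires a fragile recipient linked to $g$ at $h$ or at $h'$. By Lemma A1(c) and exchangeability, this has probability at most $C|h-h'|^{2/5}$. Hölder's inequality and (a) with $q=2+\delta/2$ give (b). ∎

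For the next lemma, let $F$ be a sum of two terms of the form $\pm T_z(f;\theta)$. Take four independent copies of each block, the first being the sampled one. Let $f_g^+$ be the largest value of the functions $|f|$ on the copies of block $g$.

**Lemma A3.** Outside a negligible event, there is a symmetric, reflexive relation $\sim$ on the block indices, with degrees at most $Ck_n^2$, that has two properties.

(a) Replacing a block $k\not\sim g$ by a copy does not change $\partial_gF$.

(b) $|\partial_gF|\le Ck_n\max_{l\sim g}f_l^+$. The bound also holds if one other block is replaced first, or if the other two copies of block $g$ are used.

*Proof.* Pool all the copies. For each term of $F$, let the *neighborhood* of a pooled unit consist of itself and its $k_n$ nearest pooled units.

Consider the disc around a pooled unit with $\nu$-mass $k_n/(16\bar sn)$. By (A3) and binomial tail bounds, it holds at most $k_n$ pooled units and at least $J+2\bar s$ donors of the original sample, except with probability $Ce^{-ck_n}$. So, outside a negligible event, every recipient's list stays within its neighborhood after any two block replacements.

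By the cone argument, each unit lies in at most $6k_n+1$ neighborhoods for each term. Put $g\sim k$ if some neighborhood meets copies of both blocks. The contribution of a recipient depends only on which members of its neighborhood are present. The degree bound and both properties follow. ∎

### A.3 Normal approximation and continuity of the matching process

**Lemma A4.** Let
$$F=T_1(f_1;\theta_h)-T_0(f_0;\theta_h)+\sum_g\chi(\mathcal C_g),$$
where $\mathsf P|f_z|^{2+\delta}<\infty$ and $E\chi^2<\infty$. If $\operatorname{Var}(\bar F)/n\to\sigma^2$, then $(\bar F-EF)/\sqrt n\Rightarrow N(0,\sigma^2)$.

*Proof.* By (A1), Lemma A2(a) and Jensen's inequality, truncating $f_z$ and $\chi$ at a high fixed level changes the normalized statistic by little in $L^2$, uniformly in $n$. After passing to subsequences along which the truncated variances converge, we may assume that these functions are bounded.

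Let $\mathcal F_g$ be generated by the records of the first $g$ blocks. Then $\bar F-EF=\sum_g\xi_g$, with martingale differences $\xi_g=E(\partial_gF\mid\mathcal F_g)$. Their eighth moments are bounded, so $\|\max_g|\xi_g|\|_4\le Cn^{1/8}$.

For $g>k$, $\partial_k\xi_g$ is the conditional expectation of $\partial_k\partial_gF$ given $\mathcal F_g$ and the records of the copy of block $k$. Lemma A3 and (A2) give $\|\sum_{g\ge k}|\partial_k\xi_g|\|_4\le Ck_n^3$. Hence
$$\Big\|\partial_k\sum_g\xi_g^2\Big\|_2\le Cn^{1/8}k_n^3.$$
By (A1), $\operatorname{Var}(\sum_g\xi_g^2)\le Cn^{5/4}k_n^6=o(n^2)$. Thus $n^{-1}\sum_g\xi_g^2\to_p\sigma^2$, and the martingale central limit theorem applies. ∎

**Lemma A5.** If $\mathsf P|f|^{2+\delta}<\infty$, then $n^{-1/2}\{\bar T(f;h)-ET(f;h)\}$ is asymptotically equicontinuous in probability, and uniformly $O_p(1)$, on compact sets of $h$.

*Proof.* *Truncation.* Choose $a$ with $1/(2+\delta)<a<1/2$, and replace $f$ by $f\mathbf 1(|f|\le n^a)$. With probability tending to one, no sampled value changes. By Lemma A1(b), the mean changes by $O(n^{1-a(1+\delta)})=o(\sqrt n)$, uniformly in $h$.

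For the truncated function, let $G_n(h)=n^{-1/2}\{T(f;h)-ET(f;h)\}$. Its variance at $h=0$ is bounded. By Jensen's inequality, it suffices to bound the expected modulus of continuity of $G_n$.

*Increments.* Let $F=T(f;h)-T(f;h')$ and $\Sigma=\sum_g(\partial_gF)^2$. Lemma A2(b) gives $E\Sigma\le Cn|h-h'|^{2\gamma}$.

Now regard $\Sigma$ as a function of $n$ independent pairs, each consisting of a block and its copy. By Lemma A3, outside a negligible event, resampling pair $k$ changes $\Sigma$ by at most $Ck_n^2\sum_{g\sim k}\max_{l\sim g}(f_l^+)^2$. The squares of these changes sum to at most
$$Ck_n^{10}\sum_l(f_l^+)^4\le Ck_n^{10}n^{2a}\sum_l(f_l^+)^2.$$
The last sum is $O(n)$ in every $L^q$, by Bernstein's inequality. On the negligible event, all quantities are polynomially bounded. Therefore (A1) gives $\|\Sigma-E\Sigma\|_q\le C_qk_n^5n^{1/2+a}$. Applying (A1) to $F$, and decreasing $\gamma$ if necessary, we obtain
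$$\|G_n(h)-G_n(h')\|_q\le C_q\big(|h-h'|^\gamma+n^{-\gamma}\big)\quad\text{for every }q.\tag{A4}$$

*Chaining.* Use dyadic grids of mesh $2^{-k}$, down to a mesh of order $n^{-4}$. Level $k$ has $O(2^{k\dim\theta})$ links, each with $L^q$ norm at most $C_q2^{-k\gamma/4}$ by (A4). For $q>4\dim\theta/\gamma$, the expected maxima over links are geometrically summable in $k$, uniformly in $n$. This controls the modulus on the finest grid.

*Between grid points.* Let $H(h')$ count the $Cn^{-4}$-fragile recipients at a point $h'$ of the finest grid. On its cell,
$$|T(f;h)-T(f;h')|\le Cn^aH(h').$$
Each fragile recipient gives a near-tied triple of units. On the event of Lemma A3, each block meets at most $Ck_n$ of these triples. So if $H(h')>3Crk_n$, a greedy choice finds $r$ triples on disjoint sets of blocks.

By Assumption 2(b), a given set of at most three blocks contains a near-tied triple with probability $O(n^{-4})$. Disjoint sets of blocks are independent, so $r$ disjoint triples occur with probability $O\{(n^3n^{-4})^r\}$. Taking $r=4\dim\theta+2$ gives $E\max_{h'}H(h')\le Ck_n$. The expected oscillation of $G_n$ within cells is thus $O(n^{a-1/2}k_n)=o(1)$. ∎

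### A.4 Local limits

Let $\varphi_z$ be the density of $D_z^*$ under $\mathsf P$, and let $h_n\to h$. Take finitely many additional independent blocks, call their units *roots*, and condition on their records. Seen from a root $o$ in direction $z$, a sampled unit has position
$$u=\sqrt n\,\{D_z(X;\theta_{h_n})-D_z(X_o;\theta_{h_n})\}.$$
Mark the unit with its record and with finitely many measurable functions of that record, such as $f$, $\varepsilon$ and $\dot D_z$. A *window* is a set $\{|u|\le r\}$.

**Lemma A6.** The following hold for almost all roots.

(a) The marked process seen from $o$ converges to a Poisson process with intensity $\varphi_z(d)\,du\otimes Q_{z,d}$, where $d=D_z^*(X_o)$. The limit does not depend on $h$.

(b) The processes of different roots are asymptotically independent. So are the two directions of one root, under the first alternative of Assumption 3(c).

(c) The change in $T_z(f;\theta_{h_n})$ caused by adding a block of roots converges jointly with these processes. Its limit is the sum of the changes caused by inserting each root at the origin of its own Poisson process. The roots' reuse coefficients, and the positions and marks of their matches, converge likewise.

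*Proof.* A block meets a window with probability $O(1/n)$. Every window, in either direction, confines the propensity score to an interval of length $O(n^{-1/2})$. By Assumption 2(b), a block puts two units in a finite union of windows with probability $O(n^{-3/2})$. The units in that union are therefore within $o(1)$, in total variation, of a Poisson process with intensity $n\mathsf P$.

Apply Lebesgue differentiation to $\varphi_z(\cdot)Q_{z,\cdot}\,g$, for $g$ in a countable convergence-determining class. For almost every $d$, the image of $n\mathsf P$ under $(\sqrt n(D_z^*-d),\text{mark})$ converges on windows to $\varphi_z(d)\,du\otimes Q_{z,d}$. Uniformly over units,
$$u=\sqrt n(D_z^*-d)+\{\dot D_z(X)-\dot D_z(X_o)\}h+o(1).\tag{A5}$$
A bounded translation that depends on the mark preserves this product measure. This proves (a).

Different roots almost surely have different values of $e^*$, so their windows are eventually disjoint. For a single root, the limiting intensity of the intersection of its two windows is at most $C\,Q_{1,d}\{|D_0^*-D_0^*(X_o)|\le\eta\}$ for every $\eta>0$. This tends to zero with $\eta$ when the three scores have a joint density. This proves (b).

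Suppose that each of the six cones at a root contains $M$ donors within distance $r$. Then only recipients within distance $r$ can be affected by the root, and all their matches lie within distance $3r$. In the Poisson limit, such an $r$ exists almost surely and there are no ties. The continuous mapping theorem gives (c). ∎

### A.5 Mean expansions

Let $K_j$ be the coefficient of $f(O_j)$ in $T_z$, so that $K_j\le w_+N_j$.

**Lemma A7.** The following limits hold uniformly on compact sets of $h$.

(a) If $\mathsf P|f|^{2+\delta}<\infty$, then $n^{-1}\bar T_z(f;\theta_h)\to_p\mathsf P(\kappa_zf)$.

(b) If $m$ is Lipschitz, then $n^{-1/2}\bar B_z(m\circ D_z^*;\theta_h)\to_p\ell_z(m)^\top h$, where
$$\ell_z(m)=\mathsf P\big[\{W\mathbf 1(Z\ne z)-\kappa_z\}\,\dot D_z^\top\nabla m(D_z^*)\big].$$

(c) For TDSM under Assumption 3(b), or for any rule under (6), there is a vector $c_z$ such that $n^{-1/2}ET_z(\varepsilon;\theta_h)\to c_z^\top h$.

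*Proof.* By Lemma A5, it suffices to consider sequences $h_n\to h$.

(a) Let $\iota$ be the donor intensity in the Poisson limit. A recipient at $u$ ranks a retained root $k$th with probability
$$e^{-\iota\pi|u|^2}\frac{(\iota\pi|u|^2)^{k-1}}{(k-1)!},$$
which integrates over $u$ to $1/\iota$. Its other matches have independent marks with law $Q^\circ_{z,d}$. The root's limiting reuse coefficient therefore has mean (3). Lemma A1(b) and dominated convergence give $n^{-1}ET_z\to\mathsf P(\kappa_zf)$. Lemma A5 controls the fluctuation.

(b) The quantity $n^{-1/2}EB_z$ is, up to an exponentially small error, the expected sum over recipients $i\in\mathcal C_1$ of
$$W_i\sum_k\lambda_k\sqrt n\,\{m(D^*_{z,j_k(i)})-m(D^*_{z,i})\}.$$
This variable is bounded by $C(1+\sqrt nR_i)$, so it is uniformly integrable by Lemma A1(a). By Rademacher's theorem, $m$ is differentiable at almost every root. By (A5) and Lemma A6, the variable converges in law to
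$$W_i\nabla m(d)^\top\sum_k\lambda_k\big[u_k-\{\dot D_z(O_k)-\dot D_z(O_i)\}h\big].$$
The positions $u_k$ are symmetric and independent of the marks, so they contribute nothing to the mean. By (3), the remaining terms integrate to $\ell_z(m)^\top h$.

The change in $B_z$ caused by adding a block has local limit zero, because $m\circ D_z^*$ is constant under $Q_{z,d}$. It is bounded in $L^4$ by Lemma A2(a). Hence (A1) gives $\operatorname{Var}(B_z)=o(n)$.

(c) *Removing dependence within a block.* For $j\in\mathcal C_1$, let $K_j^\circ$ be its coefficient after the other members of $\mathcal C_1$ are deleted. Let $S_i$ be the disc of radius $R_i$ around unit $i$, with $R_i$ computed without the donors of block 1. Outside a negligible event, $K_j\ne K_j^\circ$ requires one of two things. Either $D_j\in S_l$ for another $l\in\mathcal C_1$, or two members of $\mathcal C_1$ lie in $S_i$ for some $i\notin\mathcal C_1$.

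Lemma A1(a) gives $ER_i^2\le C\log n/n$. By (A3), $\max_i\nu(S_i)\le k_n/n$ outside a negligible event. By Assumption 2(b), the two possibilities have total probability at most
$$CE\sum_{l\in\mathcal C_1}R_l^2+CE\sum_{i\notin\mathcal C_1}\nu(S_i)R_i^2\le C\,\frac{\log^3n}{n}.$$
Both coefficients have bounded moments of all orders, and $\mathsf P|\varepsilon|^{2+\delta}<\infty$. Hölder's inequality therefore gives
$$E\sum_{j\in\mathcal C_1}|K_j-K_j^\circ|\,|\varepsilon_j|=o(n^{-1/2}).$$

Write $D^n=D_z(X;\theta_{h_n})$ and $\mathbf 1_z=\mathbf 1(Z=z)$. Given the records of block 1, the mean of $K_j^\circ$ has the form $\mathbf 1_z\,\kappa^{(n)}(D^n,W)$, evaluated at unit $j$. It is bounded, and it converges almost everywhere to $\kappa_z$. Thus
$$n^{-1/2}ET_z(\varepsilon;\theta_{h_n})=\sqrt n\,\mathsf P\{\mathbf 1_z\,\kappa^{(n)}(D^n,W)\,\varepsilon\}+o(1).$$

*Linearity of the drift.* For TDSM, call a bounded function $g(d,w)$ *admissible* if it is $w$ times a function of $d$. Under (6), call every bounded measurable $g$ admissible. In both cases $\kappa^{(n)}$ is admissible. The hypothesis and the Cauchy–Schwarz inequality give, for admissible $g$,
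$$\sqrt n\,\big|\mathsf P\{\mathbf 1_z\,g(D^n,W)\,\varepsilon\}\big|\le C|h_n|\,\|g(D^n,W)\|_2.$$

Choose smooth admissible $g_r$ with $g_r(D_z^*,W)\to\kappa_z$ in $L^2$ on arm $z$. Since $\mathsf P\{\mathbf 1_z\,g_r(D_z^*,W)\varepsilon\}=0$, Taylor expansion gives
$$\sqrt n\,\mathsf P\{\mathbf 1_z\,g_r(D^n,W)\,\varepsilon\}\to c_{z,r}^\top h,\qquad c_{z,r}=\mathsf P(\mathbf 1_z\,\varepsilon\,\dot D_z^\top\nabla_dg_r).$$
Applying the preceding inequality to $\kappa^{(n)}-g_r$ yields
$$\limsup_n\big|n^{-1/2}ET_z(\varepsilon;\theta_{h_n})-c_{z,r}^\top h\big|\le C|h|\,\|\kappa_z-g_r\|_2.$$
So the vectors $c_{z,r}$ form a Cauchy sequence, and their limit is the required $c_z$. ∎

### A.6 The variance limit

For a root $o$ and $t\in[0,1]$, form two copies of its direction-$z$ Poisson process. The copies share a component of relative intensity $t$ and have independent components of relative intensity $1-t$. All retention indicators, including the root's, are drawn independently in the two copies. Let $\Delta_z^\infty(o)$ and $\tilde\Delta_z^\infty(o)$ be the changes in $T_z(\varepsilon)$ caused by inserting $o$ into each copy. Define
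$$v_z=\int_0^1\mathsf P\big[\operatorname{Cov}\{\Delta_z^\infty(O),\tilde\Delta_z^\infty(O)\mid O\}\big]\,dt.\tag{A6}$$
The covariance is the variance of a conditional expectation, so it is nonnegative.

**Lemma A8.** Assume the conditions of either part of Theorem 3. Let $F$ be as in Lemma A4, with $f_0=f_1=\varepsilon$. For every fixed $h$,
$$\frac{\operatorname{Var}(\bar F)}n\to\operatorname{Var}\Big\{\chi(\mathcal C_1)+\sum_{O\in\mathcal C_1}(\kappa_1-\kappa_0)\varepsilon\Big\}+v_0+v_1.$$
The corresponding statement for a single direction holds without Assumption 3(c).

*Proof.* By continuity in $L^2$, we may take $\chi$ bounded. We have $\operatorname{Var}(\bar F)=\sum_gE\xi_g^2$. Also $E\xi_g^2=E\Gamma_n$, where $\Gamma_n$ is the product of two copies of $\partial_gF$ that are conditionally independent given $\mathcal F_g$.

Let $g/n\to t$, and take as roots the units of block $g$ and of its two replacements. Lemma A6 applies to the shared and unshared blocks and produces the coupled processes described above. Each copy of $\partial_gF$ becomes a difference of two block costs of the form
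$$\chi(\mathcal C)+\sum_{o\in\mathcal C}\{\Delta_1^\infty(o)-\Delta_0^\infty(o)\}.$$
The costs are square integrable, by Lemma A2(a) and Fatou's lemma.

*Conditional means.* The cost $\Delta_z^\infty(o)$ is a linear combination of donor residuals. For TDSM, its coefficients depend only on positions, retention and the recipients' weights. Each nonroot donor residual has mean $Q^\circ_{z,d}\,\varepsilon=0$, by (1). For a general rule, the coefficients also depend on the donors' weights, and (6) at $\theta^*$ supplies the centering given those weights. In both cases
$$E\{\Delta_z^\infty(o)\mid o\}=\kappa_z(o)\,\varepsilon(o).$$
Costs of different roots are conditionally independent. The limit of $\Gamma_n$ therefore has mean
$$\operatorname{Var}\Big\{\chi+\sum_{O\in\mathcal C_1}(\kappa_1-\kappa_0)\varepsilon\Big\}+\mathsf P\operatorname{Cov}\big(\Delta_1^\infty-\Delta_0^\infty,\ \tilde\Delta_1^\infty-\tilde\Delta_0^\infty\mid O\big).$$

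*Covariance between directions.* Under the first alternative of Assumption 3(c), this covariance vanishes by Lemma A6(b).

Under the second alternative, describe a unit in either window of $o$ by $(Z,W,\varepsilon)$ and its two positions, allowing a position to be infinite. The mean measures are bounded and tight. For almost every $o$, they give $\varepsilon^2$ a bounded integral, by Lebesgue differentiation. Every subsequence therefore has a further subsequence with a joint Poisson limit in which $\varepsilon$ is still centered given the other coordinates.

Take $z\ne Z_o$. The cost in direction $z$ is a linear combination of nonroot arm-$z$ residuals. Neither its coefficients nor the cost in the other direction involves those residuals. The covariance thus vanishes in every subsequential limit.

*Convergence of moments.* By Lemma A2(a), $\Gamma_n$ is bounded in $L^q$ for some $q>1$. Given the roots, all its limit laws have the same mean. So $E(\Gamma_n\mid\text{roots})$ tends to that mean along any subsequence on which $E(|\Gamma_n|^q\mid\text{roots})$ stays bounded. These conditional moments are bounded in $L^1$. The convergence therefore holds in probability, and then in $L^1$ by uniform integrability. Bounded convergence in $t$ completes the proof. ∎

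### A.7 Proofs of the main-text results

**The bias correction.** We first show that $\hat B_z=o_p(\sqrt n)$ under Assumptions 1 and 2.

Matching distances at $\hat\theta$ are at most $R_i(\theta^*)+C|\hat\theta-\theta^*|$. By Lemma A1(a), their sum, averaged over retention, is $O_p(\sqrt n)$. Replacing $\hat m_z$ by $m_z^\dagger$ therefore changes $\hat B_z$ by $o_p(\sqrt n)$. Uniformly in $X$,
$$m_z^\dagger\{D_z(X;\hat\theta)\}=m_z^\dagger(D_z^*)+n^{-1/2}\nabla m_z^\dagger(D_z^*)^\top\dot D_z\hat h+o_p(n^{-1/2}).$$
Apply Lemma A7(b) to the first term and Lemma A7(a) to the second. This gives
$$n^{-1/2}\hat B_z=\ell_z(m_z^\dagger)^\top\hat h-\ell_z(m_z^\dagger)^\top\hat h+o_p(1)=o_p(1).$$

**Proof of Theorem 1.** By Lemma A7(a), the arm-$z$ term in braces in (2), divided by $n$, converges to $\mathsf P[\{W\mathbf 1(Z=z)+\kappa_z\}Y]$. Write $Y=m_z+\varepsilon$ on arm $z$. Equations (1) and (3) give
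$$\mathsf P\{W\mathbf 1(Z=z)\varepsilon\}=0,\qquad\mathsf P(\kappa_zm_z)=\mathsf P\{W\mathbf 1(Z\ne z)m_z\},$$
$$\mathsf P(\kappa_z\varepsilon)=\bar w\,E_\Omega\{\mathbf 1(Z\ne z)\,r_z(D_z^*)\}.$$
The stated limit follows, since $n^{-1}\sum_iW_i\to_p\bar w$. For TDSM, (1) shows that $(X,Y)$ has under $Q^\circ_{z,d}$ its population law given $Z=z$ and $D_z^*=d$. Hence $r_z=0$. ∎

**Proof of Theorem 3.** *The limit law.* Put
$$\chi_0(\mathcal C)=\sum_{O\in\mathcal C}W\{m_1-m_0-\tau^*+(2Z-1)\varepsilon\}.$$
Then, exactly,
$$(\hat\tau-\tau^*)\sum_iW_i=\sum_g\chi_0(\mathcal C_g)+\sum_z(2z-1)\big\{\bar T_z(\varepsilon;\hat\theta)+\bar B_z(m_z\circ D_z^*;\hat\theta)-\hat B_z\big\}.$$
Define
$$S_n(h)=n^{-1/2}\Big[\sum_g\chi_0(\mathcal C_g)+\sum_z(2z-1)\{\bar T_z(\varepsilon;\theta_h)-ET_z(\varepsilon;\theta_h)\}\Big].$$
Lemmas A5 and A7 give $\sqrt n(\hat\tau-\tau^*)=\bar w^{-1}S_n(\hat h)+b^\top\hat h+o_p(1)$, where
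$$b=\bar w^{-1}\sum_z(2z-1)\{\ell_z(m_z)+c_z\}.\tag{A7}$$

For each fixed $h$, Lemmas A4 and A8 and the Cramér–Wold device give $(S_n(h),\hat h)\Rightarrow(S,H)$. The limit is centered Gaussian, and its law does not depend on $h$.

Cover a set of high $H$-probability by finitely many small disjoint cells whose boundaries are $H$-null. When $\hat h$ lies in a cell, Lemma A5 allows us to replace $S_n(\hat h)$ by $S_n$ at a fixed point of that cell. Summing over cells and then refining the cover gives $(S_n(\hat h),\hat h)\Rightarrow(S,H)$. Lemma A8 with $\chi=\chi_0+\bar w\,b^\top\psi$ identifies the variance in (4).

*Formula (5).* For TDSM,
$$\ell_z(m_z)=\bar w\,E_\Omega\big[\{1-\mathbf 1(Z=z)/\rho_z\}\,\dot D_z^\top\nabla m_z\big].$$
Derivatives with respect to the standardizing factors are functions of $D_z^*$, and they contribute zero to the expectations that follow.

Suppose the propensity model is correct. Then $\rho_z=P_\Omega(Z=z\mid X)$, so both $\ell_z(m_z)$ and the first sum in (5) vanish. On arm $z$, $\kappa_z=W(1/\rho_z-1)$ is smooth in the score, so it can serve as $g_r$ in Lemma A7(c). This gives
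$$(2z-1)c_z=-\bar w\,E_\Omega\{\mathbf 1(Z=z)\,\varepsilon\,\dot e/\rho_z^2\}.$$

Suppose instead that the prognostic models are correct. Then $E_\Omega(\varepsilon\mid X,Z)=0$, so both $c_z$ and the last term of (5) vanish. Also $m_z(d)=d_2/s_{z2}^*$, so $\dot D_z^\top\nabla m_z$ may be replaced by $\dot\Psi_z$. In both cases (5) follows.

*The bound on $v_z$.* The constant $v_z$ depends only on $\mathsf P$ and scales with its total mass. We may therefore take one record per block and known scores. By Lemma A8,
$$v_z=\lim_n n^{-1}\operatorname{Var}\Big\{\bar T_z(\varepsilon)-\sum_j\kappa_z(O_j)\varepsilon_j\Big\}.$$
The statistic in braces is the conditional expectation, given the records, of the sum over donors of $\{K_j-\kappa_z(O_j)/p(W_j)\}\varepsilon_j$. For TDSM, these terms are independent and centered given the arms, scores, retention indicators and recipients' weights. Jensen's inequality and Lemmas A1(b) and A6 give
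$$v_z\le\mathsf P\{\mathbf 1(Z=z)\,p(W)\,\varepsilon^2\operatorname{Var}(K^\infty\mid O)\},$$
where $K^\infty$ is the limiting coefficient of a retained root.

Rescale so that donors have unit intensity. The recipient intensity is then bounded. Let $A$ be the area of the set of locations that have the root among their $M$ nearest donors. Then
$$\operatorname{Var}(K^\infty\mid O)\le CM^{-2}\{EA+\operatorname{Var}(A)\}.$$
A location $u$ lies in this set with probability $P(G>\pi|u|^2)$, where $G\sim\operatorname{Gamma}(M,1)$. Hence $EA=M$, and Minkowski's inequality gives
$$\operatorname{Var}(A)^{1/2}\le\int_0^\infty\{P(G>t)P(G\le t)\}^{1/2}\,dt\le\int_0^\infty\min\Big\{1,\frac{CM}{(t-M)^2}\Big\}\,dt\le C\sqrt M.$$
The middle step uses $E(G-M)^4\le CM^2$. Thus $v_z\le C/M$. ∎

**Proof of Corollary 1.** The centered numerator is
$$\sum_iW_iZ_i\{Y_i-m_0(D^*_{0,i})-\tau_T^*\}-\bar T_0(\varepsilon;\hat\theta)-\bar B_0(m_0\circ D_0^*;\hat\theta)+\hat B_0.$$
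Repeat the proof of the limit law above, using the single-direction form of Lemma A8. ∎

### A.8 A sufficient condition for Assumption 3(b)

**Lemma A9.** Let the working models be logistic and linear in a bounded vector $X=(X^c,X')$, where $X^c\in\mathbb R^2$. Suppose that:

(i) the coefficients of $X^c$ in $\alpha^*$ and $\beta_z^*$ form a nonsingular matrix;

(ii) $m_z$ is Lipschitz, and $\mu_z$ is bounded and uniformly Lipschitz in $X^c$;

(iii) the population density $q$ of $X^c$ given $X'$ and $Z=z$ satisfies $E_\Omega\big(\int_{\mathbb R^2}|\nabla\sqrt q|^2\mid Z=z\big)<\infty$, where $\nabla$ is the weak gradient on the whole plane.

Then Assumption 3(b) holds for arm $z$.

*Proof.* Work within arm $z$ of the population, and put $t=|\theta-\theta^*|$. By (i), for small $t$, conditioning on $D_z(X;\theta)$ is the same as conditioning on $S_\theta=X^c+A_\theta X'$, for a matrix with $A_\theta-A_{\theta^*}=O(t)$.

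Regard $q$ and $\bar\varepsilon=\mu_z-m_z$ as functions of $(S_{\theta^*},X')$. Extend $\bar\varepsilon$ so that it stays bounded and Lipschitz in its first argument. Let $q_t$ and $\bar\varepsilon_t$ be their translates in that argument by $(A_\theta-A_{\theta^*})X'$. By (iii),
$$E\int(\sqrt{q_t}-\sqrt q)^2\le Ct^2.$$

The function $g(s)=E(\varepsilon\mid S_\theta=s)$ is bounded. Since $E(\varepsilon\mid S_{\theta^*})=0$,
$$\|g(S_\theta)\|_2^2=E\int g\,(\bar\varepsilon_tq_t-\bar\varepsilon q).$$
Moreover,
$$|\bar\varepsilon_tq_t-\bar\varepsilon q|\le Ctq_t+C\,|\sqrt{q_t}-\sqrt q|\,\sqrt{q_t}+C(\sqrt{q_t}-\sqrt q)^2.$$
The Cauchy–Schwarz inequality gives $\|g(S_\theta)\|_2^2\le Ct\,\|g(S_\theta)\|_2+Ct^2$, and hence $\|g(S_\theta)\|_2\le Ct$. For $t$ bounded away from zero, the bound is trivial. ∎
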